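# Rate-Optimal Policy Optimization for Linear MDPs with Adaptive, Non-Markovian Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic MDPs whose unknown dynamics are linear in $d$ known features, and whose loss is an arbitrary bounded function of the whole trajectory, chosen anew in each episode by an adaptive adversary. Under full-information feedback, we give a policy optimization algorithm with $\widetilde O(H^3\sqrt{dK\log A})$ regret against the best history-dependent policy in hindsight, for $K$ episodes, horizon $H$ and $A$ actions. The dependence on $d$, $K$ and $A$ is optimal up to powers of $\log K$. To our knowledge, this is the first sublinear bound for this problem that needs no complexity assumption on the losses, the policies or the transition measures.

## 1 Introduction

Policy optimization (PO) methods run an online learner at every state, and can therefore compete with the best policy even when losses change between episodes (Even-Dar et al., 2009; Shani et al., 2020). An important use of this property is equilibrium computation. In learning from pairwise preferences, for example, the agent plays against itself, and the loss of a trajectory is the probability that one of the agent's own trajectories is preferred to it (Munos et al., 2024; Swamy et al., 2024). Such a loss is not linear, is not a sum over steps, and depends on the data the agent has collected.

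These properties fall outside the existing theory of adversarial linear MDPs. The rate-optimal bound of Sherman et al. (2024), and those that followed it, require losses that are additive and linear in the features. Nonlinear adversarial losses have been handled only by paying for a class of models or value functions. The transition kernel of a linear MDP is nonparametric, so those bounds are vacuous for it. This leaves open whether linear *dynamics* alone suffice for no-regret learning.

In this work we show that they do, at the optimal rate. Our starting point is the idea of Sherman et al. (2024) of *restricting* least squares estimates to well-explored pairs instead of truncating them.

### 1.1 Summary of contributions

The learner interacts for $K$ episodes with an MDP satisfying $\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\psi_h(\cdot)$, where $\phi$ is known and $\psi_h$ is not. After each episode, an adversary who has seen everything so far reveals a loss function, normalized so that every trajectory has total loss in $[0,1]$. Algorithm 1 attains $\widetilde O(H^3\sqrt{dK\log A})$ regret with high probability in two setups:

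- **Trajectory losses.** The loss is any measurable function of the trajectory.
- **Additive losses.** The loss is a sum of arbitrary per-step functions. Here the algorithm runs in polynomial time.

We also prove an $\Omega(\sqrt{dK\log A})$ lower bound. As an application, $\widetilde O(H^6d/\epsilon^2)$ episodes suffice to find an $\epsilon$-von Neumann winner of any given trajectory preference in a linear MDP.

We do not claim that the power of $H$ is optimal. For trajectory losses the running time is exponential in $H$, which is unavoidable when the loss is a black box.

### 1.2 Overview of techniques

A PO policy is determined by the running sum of action-value estimates. Sherman et al. (2024) observe that truncating the estimates destroys the linear structure of this sum, and that truncation is largely unnecessary. After a short warmup, most state-action pairs are *known*, meaning that their least squares error is $O(1/H)$. If the estimate is left alone on known pairs and set to zero elsewhere, its range grows only additively along the horizon. They use the resulting linearity to cover the learner's policies.

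With arbitrary losses there is no small class to cover, and adaptivity makes past data misleading. To illustrate, take $H=1$ and two actions with orthogonal features, both leading to a uniform state in $[0,1]$. The adversary assigns loss 1 to the first action and 0 to the second, but swaps these values on the finitely many states visited so far. Regression on past transitions then ranks the actions incorrectly in every episode.

We use another consequence of linearity: on fresh data, the untruncated estimate is *unbiased for every target function*. We therefore give each episode $k$ its own warmup and place it *after* the episode. Following Kulkarni et al. (2026), we turn subsequent trajectories into samples from $\pi^k$ by rejection sampling, so learning never pauses.

A common warmup length $n$ would leave a $1/n$ fraction of pairs unknown and cost $\sqrt{nK}$ in delay, which suggests only $K^{2/3}$ regret. Instead, each pair waits just until it becomes known. The average wait is then $\widetilde O(dH^2)$.

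The remaining difficulty is to compose these estimates along the horizon. Since waiting times vary, about $\log K$ estimates for one pair may arrive together. Their sum enters the regression target of the preceding step, so the range could grow like $(\log K)^H$. Truncating the sum would bring back the bias.

Our remedy is to place arriving estimates in a *buffer* and release them at a bounded rate. The released values have the range of truncated estimates, while their running sum equals that of the restricted estimates up to a backlog. The additive growth of the range on known pairs lets the release rate exceed every single estimate by $\Omega(1/H)$, which keeps the backlog small. Summation by parts then shows that the backlog enters the regret multiplied by the learning rate.

### 1.3 Additional related work

**Linear MDPs with adversarial losses.** The model is due to Jin et al. (2020). Cassel and Rosenberg (2024) remove the warmup of Sherman et al. (2024) and improve the bound. Liu, Wei and Zhou (2026) and Kulkarni et al. (2026) obtain $\sqrt K$ regret efficiently under bandit feedback. All of these assume additive linear losses.

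Kulkarni et al., whose adversary is oblivious, are closest to us in technique. We borrow their evaluation on future episodes and their cutoff on long waits. They use the future episodes to invert a covariance matrix and read the return off a single rollout, which does not suffice when action-values depend on the whole history. Li and Tsuchiya (2026) deliver losses gradually in tabular MDPs, and Schneider and Zimmert (2023) use rejection sampling to emulate an earlier policy. Carrying a clipped remainder forward is known in optimization as error feedback (Seide et al., 2014). The optimistic default on unknown pairs goes back to R-max (Brafman and Tennenholtz, 2002).

**Nonlinear adversarial losses.** Cai et al. (2020) allow arbitrary additive losses in linear mixture MDPs, whose kernel is parametric. For low-rank MDPs with a finite model class, Zhao et al. (2023) and Liu et al. (2024) obtain $K^{5/6}$ and $K^{2/3}$ regret. Liu, Wei and Zimmert (2025a) give general $\sqrt K$ bounds that again depend on the size of the model class. Their later model-free bounds (2025b) assume linear losses.

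**Trajectory objectives and preferences.** Fixed non-additive objectives are studied by Chatterji et al. (2021) in tabular MDPs, and by Y. Chen et al. (2024) under covering assumptions. The von Neumann winner was introduced by Dudík et al. (2015). Wang et al. (2023) learn it from sampled comparisons, using a model class when preferences depend on whole trajectories. Our application needs no model class, but assumes that the preference function can be evaluated.

## 2 Preliminaries

**Episodic linear MDPs.** The state space $\mathcal S$ is standard Borel, and the action set $\mathcal A$ has size $A\ge2$. An episode starts at a fixed state $s_1$ and produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$.

**Definition 1 (Linear dynamics).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and unknown vectors $\psi_1,\dots,\psi_H$, each consisting of $d$ finite signed measures, such that $\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\psi_h(\cdot)$ for all $h,s,a$.

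We need no norm bounds on $\phi$ or $\psi_h$.

**Problem setup.** To treat both setups together, we let the learner's *position* $x_h$ be either its history or its state. A *pair* is $z=(x,a)$. We write $z\circ s'$ for the position reached from $z$ when the next state is $s'$. Both $\phi(z)$ and $\mathbb P_h(\cdot|z)$ refer to the last state and action in $z$.

The loss of episode $k$ is $\sum_h\ell_h^k(z_h,s_{h+1})$, where $\ell^k_h$ is an arbitrary function into $[0,\lambda_h]$ and $\sum_h\lambda_h=1$.

**Assumption 1 (Trajectory losses).** $x_h=(s_1,a_1,\dots,s_h)$, $\lambda_H=1$, and $\lambda_h=0$ for $h<H$.

**Assumption 2 (Additive losses).** $x_h=s_h$ and $\lambda_h=1/H$.

> **Protocol 1.** For $k=1,\dots,K$:
> 1. The learner plays a policy $\pi^k$, observes its trajectory, and draws an independent uniform $U_k\in[0,1]$.
> 2. The adversary, knowing everything so far, chooses and reveals $\ell^k$. From then on the learner may evaluate it anywhere.

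Let $\mathcal F_k$ be the $\sigma$-field of everything up to the end of round $k$. All random functions are assumed jointly measurable. Full information is essential: with bandit feedback, Assumption 1 contains a bandit problem with $A^H$ arms.

**Learning objective.** Let $V^{k,\pi}$ be the expected loss of $\pi$ under $\ell^k$ on a fresh trajectory. The regret is

$$\mathrm{Reg}=\sup_\pi\sum_{k=1}^K\big(V^{k,\pi^k}-V^{k,\pi}\big),$$

where $\pi$ ranges over all history-dependent policies.

**Occupancy measures.** We write $\mu_h^\pi$ for the law of $z_h$ under $\pi$, and $\mu_h^k=\mu_h^{\pi^k}$. The notation $\mathbb E_{\mu}[f]$ integrates over the pair only, with $f$ and $\mu$ held fixed.

**Additional notation.** We let $\mathbb P_hy(z)=\int y(z,s')\,\mathbb P_h(ds'|z)$, and write $\mathrm{clip}_I$ for projection onto an interval $I$.

## 3 Algorithm and Main Result

Algorithm 1 runs exponential weights at every position. In episode $k$ it forms a regression target $y_h^k$ and hands it to the warmup routine of Section 3.1. For each pair $z$, the routine returns an estimate $q_h^k(z)$ after a delay of $m_h^k(z)\ge1$ episodes. Returned estimates wait in a buffer, from which at most $C_h$ is released per episode.

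Given $\delta\in(0,1)$, set

$$\omega=\frac1{4H},\qquad C_h=\sum_{t=h}^H\Big(\lambda_t+\frac1H\Big)\le2,\qquad \beta=32H^2\ln K,\qquad \iota=\ln\frac{3A}\delta .$$

Let $N$ be the smallest of $1,2,4,\dots$ that is at least $\sqrt{dK\ln K/\iota}$. Set $\mathcal M=\{1,2,4,\dots,N\}$, $J=|\mathcal M|$ and $\eta=1/(50H^2N)$.

**Theorem 1.** *Let $K\ge3$. Under Assumption 1 or 2, against any adaptive adversary, Algorithm 1 satisfies with probability at least $1-\delta$*

$$\mathrm{Reg}=O\Big(H^3\sqrt{dK\log(A/\delta)}\,\log^{3/2}K\Big),$$

*where the hidden constant is absolute. Under Assumption 2, it uses $\mathrm{poly}(d,H,A,K)$ arithmetic operations and evaluations of features and losses.*

> **Algorithm 1: PO with buffered estimates**
>
> Let $\pi^1$ be uniform. For $k=1,\dots,K$:
> 1. Play $\pi^k$ and receive $\ell^k$.
> 2. *Release.* For all $h$ and $z$,
> $$\widehat Q_h^k(z)=\min\Big\{C_h,\ \sum_{i:\ i+m_h^i(z)\le k}q_h^i(z)-\sum_{i<k}\widehat Q_h^i(z)\Big\}.$$
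> 3. *Targets.* Set $\widehat V_h^k(x)=\langle\pi_h^k(\cdot|x),\widehat Q_h^k(x,\cdot)\rangle$ and $\widehat V^k_{H+1}=0$. Start Algorithm 2 on
> $$y_h^k(z,s')=\ell_h^k(z,s')+\widehat V_{h+1}^k(z\circ s'),\qquad h\in[H].$$
> 4. *Policy improvement.* $\pi_h^{k+1}(a|x)\propto\pi_h^k(a|x)\,e^{-\eta\widehat Q_h^k(x,a)}$.

These functions are evaluated only where needed (Appendix A.3). The next theorem shows that the factor $\sqrt{dK\log A}$ is necessary.

**Theorem 2.** *Let $d\ge8$, $A\ge d^2$ and $K\ge d\ln A$. For every learner there is an instance with $H=1$ and a fixed loss on which $\mathbb E[\mathrm{Reg}]=\Omega(\sqrt{dK\log A})$.*

For the application, consider $M$ players who act in independent MDPs, each satisfying Definition 1. Player $i$ knows her loss $c_i(\tau_1,\dots,\tau_M)\in[0,1]$, and all trajectories become public after each episode. We extend $c_i$ to policies by taking expectations.

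**Corollary 3.** *Suppose each player $i$ runs Algorithm 1 with confidence parameter $\delta/(3M)$ on the losses $c_i(\cdot,\tau^k_{-i})$. With probability at least $1-\delta$, for all $i$ and all history-dependent $\pi$,*

$$\frac1K\sum_{k=1}^K\big(c_i(\pi^k_i,\pi^k_{-i})-c_i(\pi,\pi^k_{-i})\big)\le\epsilon=O\Big(H^3\sqrt{d\log(MA/\delta)/K}\,\log^{3/2}K\Big).$$

*In particular, let $p$ be a $[0,1]$-valued preference with $p(\tau,\tau')+p(\tau',\tau)=1$. Take two players in copies of one MDP, with $c_1=p(\tau_2,\tau_1)$ and $c_2=1-c_1$. The uniform mixture $\bar\pi_1$ of the first player's policies satisfies $p(\bar\pi_1,\pi)\ge\frac12-2\epsilon$ for every $\pi$.*

### 3.1 Deferred warmup

> **Algorithm 2: Deferred warmup of episode $k$**
>
> 1. *Accept* episode $t\in\{k+1,\dots,k+N\}$ if
> $$U_t\le\frac12\prod_{h=1}^H\frac{\pi_h^k(a_h^t|x_h^t)}{\pi_h^t(a_h^t|x_h^t)}.$$
> Let $\mathcal D^k(m)$ be the set of accepted $t\le k+m$.
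> 2. For $m\in\mathcal M$, let $\mathcal Z_h^k(m)$ be the set of pairs $z$ such that
> $$\phi(z)=\sum_{t\in\mathcal D^k(m)}w_t\,\phi(z_h^t)\quad\text{for some } w \text{ with }\|w\|_2^2\le1/\beta .$$
> The pairs in $\mathcal Z_h^k:=\mathcal Z_h^k(N)$ are *known*.
> 3. For a known $z$, let $m=m_h^k(z)$ be the smallest element of $\mathcal M$ with $z\in\mathcal Z_h^k(m)$, and let $w$ be the corresponding solution of least norm. After episode $k+m$, return
> $$q_h^k(z)=\mathrm{clip}_{[-\omega,\,C_h-3\omega]}\Big(\sum_{t\in\mathcal D^k(m)}w_t\,y_h^k(z,s_{h+1}^t)\Big)+2\omega-b_h^k(z),$$
> where the bonus is $b_h^k(z)=\omega m/N$.
> 4. For any other $z$, set $m_h^k(z)=N$ and return $q_h^k(z)=0$ after episode $k+N$.

The weighted sum is the ordinary least squares prediction of $\mathbb P_hy_h^k(z)$. The clip is only a safeguard, and acts on a given pair with probability at most $2/K$. The shift $2\omega$ keeps the estimates nonnegative and cancels in the regret.

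By construction and induction on $k$,

$$0\le q_h^k\le C_h-\omega,\qquad 0\le\widehat Q_h^k\le C_h,\qquad 0\le y_h^k\le C_h-4\omega. \tag{1}$$

Each update therefore changes an action probability by a factor in $[e^{-2\eta},e^{2\eta}]$. So the trajectory laws of $\pi^t$ and $\pi^k$, and hence their occupancy measures, have density ratio in

$$\big[e^{-2\eta H|t-k|},\ e^{2\eta H|t-k|}\big],\quad\text{which lies in }[\tfrac12,2]\text{ when }|t-k|\le17HN. \tag{2}$$

In particular, the acceptance threshold is at most 1. For the analysis, we let the interaction continue for $N$ further episodes with zero loss, so that $q_h^k$ is defined for all $k\le K$. The guarantee of the warmup is as follows; its proof is in Appendix B.

**Lemma 4.** *Given $\mathcal F_k$, the next $N$ episodes are accepted independently with probability $1/2$, and the accepted trajectories are independent draws from $\pi^k$. Moreover, for every $h$,*

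$$\mathbb E\big[\mathbb E_{\mu_h^k}[m_h^k]\ \big|\ \mathcal F_k\big]\le3\beta dJ .$$

## 4 Proof of Main Theorem

The analysis tracks the *estimation error* and the *backlog*,

$$\Delta_h^k=q_h^k-2\omega-\mathbb P_hy_h^k,\qquad B_h^k=\sum_{i\le k}\big(q_h^i-\widehat Q_h^i\big).$$

The first lemma controls the error at a single pair. It takes the place of a covering argument, and is proved in Appendix A.1.

**Lemma 5.** *Fix $k,h,z$ and $m\in\mathcal M$. Let $\theta=1/(2HN)$ and $\chi=\mathbb I\{z\in\mathcal Z_h^k,\ m_h^k(z)=m\}$. Each of the variables*

$$X=\theta\chi\,\big(\Delta_h^k(z)-\omega/K\big)\qquad\text{and}\qquad X=\theta\chi\,\big(-\Delta_h^k(z)-2b_h^k(z)-\omega/K\big)$$

*is $\mathcal F_{k+m}$-measurable and satisfies $\mathbb E[e^{mX}\mid\mathcal F_k]\le1$.*

Summing over episodes gives the following (Appendix A.2).

**Lemma 6 (The good event).** *Let $\Gamma=6\beta dJK/N+HN\iota$. With probability at least $1-\delta$, for all $h$ and all policies $\pi$,*

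$$\sum_k\mathbb E_{\mu_h^\pi}[\Delta_h^k]\le\omega+2H^2JN\iota, \tag{E1}$$

$$\sum_k\mathbb E_{\mu_h^k}\big[\mathbb I\{z\in\mathcal Z_h^k\}\,(-\Delta_h^k-2b_h^k)\big]\le\omega+2H^2JN\iota, \tag{E2}$$

$$\sum_k\mathbb E_{\mu_h^k}[m_h^k]\le N\Gamma. \tag{E3}$$

The next lemma is deterministic. It says that an estimate with delay $m$ needs to be charged to the backlog for only $O(Hm)$ episodes.

**Lemma 7 (Backlog).** *For all $t,h,z$, we have $0\le B_h^t(z)\le2N$ and*

$$B_h^t(z)\le4\sum_{i\le t}\mathbb I\{t-i<17H\,m_h^i(z)\}.$$

*Proof.* We drop $h$ and $z$ from the notation. The total released never exceeds the total returned, and $q^i\ge0$. Hence $B^t\ge0$.

Let $u\in\{0,\dots,t\}$ be the last episode after which the buffer is empty, meaning $\sum_{i\le u}\widehat Q^i=\sum_{i+m^i\le u}q^i$. The value $u=0$ always qualifies. Call an episode $i\le u$ *pending* if $i+m^i>u$. Let $p\le N$ be the number of pending episodes, so that $B^u\le2p$.

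In every episode of $(u,t]$ the release equals $C_h$. By (1),

$$0\le B^t\le2p-\omega(t-u).$$

This gives $B^t\le2N$ and $t-u\le8Hp$.

A pending $i$ has $m^i\ge u-i+1$, so the $r$-th most recent pending episode has delay at least $r$. Thus at least $p/2$ pending episodes have $m^i\ge p/2$. Each of them satisfies

$$t-i=(t-u)+(u-i)<16Hm^i+m^i\le17Hm^i .$$

The sum in the statement is therefore at least $p/2$, while $B^t\le2p$. ∎

The decomposition below is the extended value difference identity (Shani et al., 2020; Cai et al., 2020), with one extra term for the buffer.

**Lemma 8 (Regret decomposition).** *For every policy $\pi$, the sum $\sum_k(V^{k,\pi^k}-V^{k,\pi})$ is at most*

$$\underbrace{\sum_{h,k}\mathbb E_{\mu_h^k}[-\Delta_h^k]}_{\text{Bias}}+\underbrace{\sum_{h,k}\mathbb E_{\mu_h^k}[q_h^k-\widehat Q_h^k]}_{\text{Lag}}+\underbrace{\sum_{h,k}\mathbb E_{\mu_h^\pi}[\widehat V_h^k-\widehat Q_h^k]}_{\text{OMD}}+\underbrace{\sum_{h,k}\mathbb E_{\mu_h^\pi}[\Delta_h^k]}_{\text{Optimism}} .$$

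*Proof.* Telescoping along a trajectory of any policy $\pi'$ gives

$$\widehat V_1^k(x_1)-V^{k,\pi'}=\sum_h\mathbb E_{\mu_h^{\pi'}}\big[\widehat V_h^k-\mathbb P_hy_h^k\big]=2\omega H+\sum_h\mathbb E_{\mu_h^{\pi'}}\big[(\widehat V_h^k-\widehat Q_h^k)-(q_h^k-\widehat Q_h^k)+\Delta_h^k\big].$$

For $\pi'=\pi^k$, the difference $\widehat V_h^k-\widehat Q_h^k$ has mean zero. Subtract this case from the case $\pi'=\pi$ and sum over $k$. The result is the four terms above minus $\sum_h\mathbb E_{\mu_h^\pi}[B_h^K]$, and $B_h^K\ge0$. ∎

**Proof of Theorem 1.** We may assume $d\le K$ and $\iota\le K$, since otherwise the claim follows from $\mathrm{Reg}\le K$. Suppose the good event holds, and fix any $\pi$.

**Bias term.** On known pairs, $2b_h^k\le2m_h^k/N$. On the others, $-\Delta_h^k=2\omega+\mathbb P_hy_h^k\le2=2m_h^k/N$. By (E2) and (E3),

$$\text{Bias}\le H\big(\omega+2H^2JN\iota+2\Gamma\big).$$

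**Lag term.** Fix $h$. By (2), $\mu_h^{k+1}\ge(1-2\eta H)\mu_h^k$. Summing by parts and using $0\le B_h^k\le2N$,

$$\sum_k\mathbb E_{\mu_h^k}[B_h^k-B_h^{k-1}]=\mathbb E_{\mu_h^K}[B_h^K]+\sum_{k<K}\big(\mathbb E_{\mu_h^k}-\mathbb E_{\mu_h^{k+1}}\big)[B_h^k]\le2N+2\eta H\sum_t\mathbb E_{\mu_h^t}[B_h^t].$$

Now apply Lemma 7. The indicator there vanishes unless $t-i<17HN$, and in that case $\mu_h^t\le2\mu_h^i$ by (2). Hence

$$\sum_t\mathbb E_{\mu_h^t}[B_h^t]\le8\sum_i\mathbb E_{\mu_h^i}\Big[\sum_{t\ge i}\mathbb I\{t-i<17Hm_h^i\}\Big]\le136H\sum_i\mathbb E_{\mu_h^i}[m_h^i]\le136HN\Gamma .$$

Since $272\,\eta H^2N\le6$, we obtain $\text{Lag}\le H(2N+6\Gamma)$.

**OMD term.** At each position, the policy runs exponential weights on losses in $[0,2]$. By Lemma 11, every pair $(x,a)$ satisfies $\sum_k\big(\widehat V_h^k(x)-\widehat Q_h^k(x,a)\big)\le\ln A/\eta+\eta K/2$. Therefore

$$\text{OMD}\le50H^3N\ln A+\frac K{100HN}.$$

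**Optimism term.** By (E1), this term is at most $H(\omega+2H^2JN\iota)$.

**Concluding the proof.** None of the four bounds depends on $\pi$. Adding them and substituting $\Gamma$ and $\beta$,

$$\mathrm{Reg}=O\Big(H^3J\Big(N\iota+\frac{dK\ln K}N\Big)\Big).$$

The number $N$ is within a factor of 2 of $\sqrt{dK\ln K/\iota}$, and $J=O(\log K)$. This proves the regret bound. The running time is established in Appendix A.3. ∎

## References

- R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- Q. Cai, Z. Yang, C. Jin and Z. Wang. Provably efficient exploration in policy optimization. ICML, 2020.
- A. Cassel and A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. NeurIPS, 2024.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
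- N. Chatterji, A. Pacchiano, P. Bartlett and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. arXiv:2105.14363, 2021.
- H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. ICML, 2024.
- Y. Chen, X. Zhang, S. Wang and L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159, 2024.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. COLT, 2015.
- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
- J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. JCSS, 2002.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
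- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- H. Liu, Z. Mhammedi, C.-Y. Wei and J. Zimmert. Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739, 2024.
- H. Liu, C.-Y. Wei and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025a.
- H. Liu, C.-Y. Wei and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025b.
- R. Munos et al. Nash learning from human feedback. ICML, 2024.
- J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS, 2023.
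- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- L. Shani, Y. Efroni, A. Rosenberg and S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.
- U. Sherman, A. Cohen, T. Koren and Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. ICML, 2024. arXiv:2308.14642.
- G. Swamy, C. Dann, R. Kidambi, Z. S. Wu and A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. ICML, 2024.
- Y. Wang, Q. Liu and C. Jin. Is RLHF more difficult than standard RL? NeurIPS, 2023.
- C. Zhao, R. Yang, B. Wang, X. Zhang and S. Li. Learning adversarial low-rank Markov decision processes with unknown transition and full-information feedback. NeurIPS, 2023.

## A Deferred Proofs

### A.1 Proof of Lemma 5

The target $y_h^k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the next $m$ episodes determine $\chi$, and they also determine $q_h^k(z)$ when $\chi=1$. This gives the measurability claim.

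Let $\mathcal G$ be generated by $\mathcal F_k$, the set $\mathcal D^k(N)$, and the step-$h$ pairs of the accepted episodes. Then $\chi$ and the weights $w$ are $\mathcal G$-measurable. By Lemma 4, given $\mathcal G$, the accepted next states $s_{h+1}^t$ are independent with laws $\mathbb P_h(\cdot|z_h^t)$.

If $\chi=0$ then $X=0$, so suppose $\chi=1$. Let $g=\sum_tw_t\,y_h^k(z,s_{h+1}^t)$. By linearity of the dynamics,

$$\mathbb E[g\mid\mathcal G]=\sum_tw_t\,\phi(z_h^t)^\top\!\int y_h^k(z,s')\,\psi_h(ds')=\phi(z)^\top\!\int y_h^k(z,s')\,\psi_h(ds')=\mathbb P_hy_h^k(z).$$

Put $\xi=g-\mathbb P_hy_h^k(z)$. Since $y_h^k\in[0,2]$ and $\|w\|_2^2\le1/\beta$, Hoeffding's inequality gives $\Pr(|\xi|>r\mid\mathcal G)\le2e^{-\beta r^2/2}$.

By (1), the clipping interval contains the $\omega$-neighborhood of $\mathbb P_hy_h^k(z)$. Clipping therefore moves $g$ by at most $(|\xi|-\omega)_+$, whose conditional mean is at most

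$$\int_\omega^\infty2e^{-\beta r^2/2}\,dr\le\frac{2e^{-\beta\omega^2/2}}{\beta\omega}=\frac\omega{K\ln K}\le\frac\omega K .$$

Thus $\zeta=\mathrm{clip}(g)-\mathbb P_hy_h^k(z)$ has conditional mean at most $\omega/K$ in absolute value, and lies in an interval of length at most 2.

Let $b=\omega m/N$ and $u=\theta m=2b$. By Hoeffding's lemma,

$$\mathbb E[e^{\pm u\zeta}\mid\mathcal G]\le e^{u\omega/K+u^2/2}=e^{u(\omega/K+b)}.$$

Since $\Delta_h^k(z)=\zeta-b$, the two values of $mX$ are $u(\pm\zeta-b-\omega/K)$. Taking expectations given $\mathcal F_k$ finishes the proof. ∎

### A.2 Proof of Lemma 6

We show that for each $h$, each of the three events fails with probability at most $\delta/(3H)$. We use $H\ln A+\ln(3H/\delta)\le H\iota$, which holds because $\ln H\le H-1$ and $\ln(3/\delta)\ge1$. Note also that $J/\theta=2HJN$.

**(E1).** Fix $z$, and let $X_{k,m}(z)$ be the first variable of Lemma 5. Since $\Delta_h^k\le0$ on unknown pairs, $\sum_mX_{k,m}(z)\ge\theta(\Delta_h^k(z)-\omega/K)$. By Lemma 9, the function

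$$f(z)=\frac\theta J\Big(\sum_k\Delta_h^k(z)-\omega\Big)$$

satisfies $\mathbb Ee^{f(z)}\le1$. Lemma 10 gives $\mathbb E_{\mu_h^\pi}[f]\le H\iota$ for all $\pi$ simultaneously, which is (E1).

**(E2).** Let $X_{k,m}$ be the average under $\mu_h^k$ of the second variable of Lemma 5. As $\mu_h^k$ is $\mathcal F_k$-measurable, Jensen's inequality gives $\mathbb E[e^{mX_{k,m}}\mid\mathcal F_k]\le1$. By Lemma 9 and Markov's inequality, $\sum_{k,m}X_{k,m}\le J\ln(3H/\delta)$. Dividing by $\theta$ yields (E2).

**(E3).** Let $W_k=\mathbb E_{\mu_h^k}[m_h^k]/N$, which lies in $[0,1]$ and is $\mathcal F_{k+N}$-measurable. Lemma 4 and $e^{W_k}\le1+2W_k$ give $\mathbb E[e^{W_k}\mid\mathcal F_k]\le e^{6\beta dJ/N}$. Apply Lemma 9 with the single delay $N$ to the variables $(W_k-6\beta dJ/N)/N$. Markov's inequality then gives

$$\sum_kW_k\le6\beta dJK/N+N\ln(3H/\delta)\le\Gamma . \qquad ∎$$

### A.3 Running time

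Under Assumption 2, we store $\pi_h^k(a|s)$, $\widehat Q_h^k(s,a)$ and the returned estimates $q_h^k(s,a)$ for all $k,h,a$ and all states $s$ visited at step $h$. This table has $O(HAK^2)$ entries.

An estimate $q_h^k(s,a)$ requires at most $J$ least squares solves, together with the values of $\ell_h^k(s,a,\cdot)$ and $\widehat V_{h+1}^k$ at visited states. The acceptance tests also involve only visited states. When a new state is met, its entries are filled in order of increasing $k$. Each entry is thus computed once, in polynomial time, from entries already in the table.

Under Assumption 1, the same procedure runs over all histories assembled from visited states, and takes $\mathrm{poly}(d)\cdot(AK)^{O(H)}$ time. Exponential time is necessary in general: even with a single state, finding the only zero-loss action sequence of a black-box loss takes $\Omega(A^H)$ evaluations.

### A.4 Proof of Corollary 3

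Fix $i$. The other players together form an adversary in Protocol 1, so Theorem 1 bounds player $i$'s regret with probability at least $1-\delta/(3M)$.

Let $D_k(\tau)=c_i(\tau,\tau_{-i}^k)-c_i(\tau,\pi_{-i}^k)$. Then

$$c_i(\pi^k_i,\pi^k_{-i})-c_i(\pi,\pi_{-i}^k)=\big(V^{k,\pi_i^k}-V^{k,\pi}\big)-\mathbb E_{\tau\sim\pi_i^k}[D_k]+\mathbb E_{\tau\sim\pi}[D_k].$$

Both $D_k(\tau)$, for fixed $\tau$, and $\mathbb E_{\tau\sim\pi_i^k}[D_k]$ are martingale differences with conditional range at most 1. Put $L=H\ln A+\ln(3M/\delta)$.

By the Azuma–Hoeffding inequality, the middle terms sum to at most $\sqrt{KL/2}$. For the last terms, apply Lemma 10 to $f=u\sum_kD_k-u^2K/8$ with $u=\sqrt{8L/K}$. This bounds their sum by $\sqrt{KL/2}$ for all $\pi$ simultaneously. Each of these two bounds fails with probability at most $\delta/(3M)$, and a union bound proves the first claim.

For the second claim, adding the two players' inequalities gives $c_1(\bar\pi_1,\pi)-c_1(\pi',\bar\pi_2)\le2\epsilon$ for all $\pi,\pi'$. By linearity this extends to mixtures. Taking $\pi'=\bar\pi_2$, for which $c_1(\bar\pi_2,\bar\pi_2)=1/2$, gives $p(\bar\pi_1,\pi)=1-c_1(\bar\pi_1,\pi)\ge\frac12-2\epsilon$. ∎

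### A.5 Proof of Theorem 2

The construction embeds the grouped bandit problem of H. Chen et al. (2024). Let $n=\lfloor A/d\rfloor$. Index the actions by $(g,j)\in[d]\times[n]$, with any surplus actions duplicating $(1,1)$. Action $(g,j)$ has the $g$-th unit vector as its feature, the next state is $s'\in\{0,1\}^n$, and the loss is $s'_j$.

In the null instance, $s'$ is always uniform. Let $T_g$ count the episodes in which group $g$ is played. Choose $g$ with $\mathbb E[T_g]\le K/d$ under the null, and set $t=\lfloor4K/d\rfloor\le K/2$. By Markov's inequality, $\Pr(T_g\le t)\ge3/4$ under the null.

In instance $j$, coordinate $j$ of group $g$ has mean $\frac12-\varepsilon$, where

$$\varepsilon=\tfrac14\sqrt{d\ln(1+n/4)/K}\le\tfrac14 .$$

Draw each group's sequence of next states in advance. The event $\{T_g\le t\}$ depends on group $g$'s sequence only through its first $t$ draws. On these draws, the $\chi^2$-divergence of the uniform mixture of the $n$ instances from the null is

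$$\frac{(1+4\varepsilon^2)^t-1}n\le\frac{e^{16\varepsilon^2K/d}-1}n=\frac14 .$$

The total variation distance is therefore at most $1/4$, so $\Pr(T_g\le t)\ge1/2$ in some instance $j$. In that instance,

$$\mathbb E[\mathrm{Reg}]\ge\varepsilon\,\mathbb E[K-T_g]\ge\frac{\varepsilon K}4=\frac1{16}\sqrt{dK\ln(1+n/4)} .$$

Since $n\ge\lfloor\sqrt A\rfloor$, the claim follows. ∎

## B Proof of Lemma 4

Let $k<t\le k+N$, and let $E$ be a set of trajectories. The acceptance threshold is half the density of the trajectory law of $\pi^k$ with respect to that of $\pi^t$, and it is at most 1 by (2). Hence

$$\Pr(t\text{ is accepted},\ \tau^t\in E\mid\mathcal F_{t-1})=\tfrac12\Pr\nolimits_{\tau\sim\pi^k}(\tau\in E).$$

The right side is $\mathcal F_k$-measurable. Conditioning successively on $t$ proves the first claim.

The second claim uses a leave-one-out argument, as in Forster and Warmuth (2002). Condition on $\mathcal F_k$ and on $|\mathcal D^k(m)|=n$. Let $\phi_1,\dots,\phi_n$ be the accepted step-$h$ features, and let $\phi_0=\phi(z)$ for an independent $z\sim\mu_h^k$. These $n+1$ vectors are i.i.d. Put

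$$\Lambda=\sum_{i=1}^n\phi_i\phi_i^\top,\qquad\Lambda_0=\Lambda+\phi_0\phi_0^\top ,$$

and let $\dagger$ denote the pseudo-inverse.

If $\phi_0$ is in the range of $\Lambda$, the least-norm weights have squared norm $v=\phi_0^\top\Lambda^\dagger\phi_0$, and $\phi_0^\top\Lambda_0^\dagger\phi_0=v/(1+v)$. Otherwise $\phi_0^\top\Lambda_0^\dagger\phi_0=1$. In both cases, $z\notin\mathcal Z_h^k(m)$ implies $\phi_0^\top\Lambda_0^\dagger\phi_0>1/(1+\beta)$.

The $n+1$ numbers $\phi_i^\top\Lambda_0^\dagger\phi_i$ are identically distributed and sum to $\mathrm{rank}\,\Lambda_0\le d$. By Markov's inequality, $z\notin\mathcal Z_h^k(m)$ has probability at most $(1+\beta)d/(n+1)$. Since $n\sim\mathrm{Bin}(m,\frac12)$, we have $\mathbb E[1/(n+1)]\le2/(m+1)$, and so

$$\Pr\big(z\notin\mathcal Z_h^k(m)\mid\mathcal F_k\big)\le3\beta d/m .$$

The sets $\mathcal Z_h^k(m)$ increase with $m$, which gives

$$m_h^k(z)=1+\sum_{m\in\mathcal M,\ m<N}m\,\mathbb I\{z\notin\mathcal Z_h^k(m)\}.$$

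The expectation of the right side is at most $1+3\beta d(J-1)\le3\beta dJ$. ∎

## C Auxiliary Lemmas

The first two lemmas are standard blocking and change-of-measure arguments.

**Lemma 9 (Overlapping sums).** *Let $\mathcal M'$ be a set of $J'$ positive integers. For $k\in[K]$ and $m\in\mathcal M'$, let $X_{k,m}$ be $\mathcal F_{k+m}$-measurable with $\mathbb E[e^{mX_{k,m}}\mid\mathcal F_k]\le1$. Then $\mathbb E\exp\big(\frac1{J'}\sum_{k,m}X_{k,m}\big)\le1$.*

*Proof.* For a residue $r$ modulo $m$, let $S_{m,r}=\sum_{k\equiv r}X_{k,m}$. The terms preceding $X_{k,m}$ in this sum are $\mathcal F_k$-measurable, so successive conditioning gives $\mathbb Ee^{mS_{m,r}}\le1$. The exponent in the statement is the convex combination of the variables $mS_{m,r}$ with weights $1/(J'm)$. Jensen's inequality completes the proof. ∎

**Lemma 10 (Uniformity over policies).** *Let $f$ be a bounded random function of the trajectory with $\mathbb Ee^{f(\tau)}\le1$ for every $\tau$. With probability at least $1-\delta'$, every history-dependent policy $\pi$ satisfies $\mathbb E_{\tau\sim\pi}[f]\le H\ln A+\ln(1/\delta')$.*

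*Proof.* Let $\nu$ be the trajectory law of the uniform policy. By Fubini's theorem and Markov's inequality, $\mathbb E_\nu[e^f]\le1/\delta'$ with probability at least $1-\delta'$. The trajectory law of every policy has density at most $A^H$ with respect to $\nu$. Hence $\exp(\mathbb E_\pi[f])\le\mathbb E_\pi[e^f]\le A^H/\delta'$. ∎

**Lemma 11 (Exponential weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled).** *Let $g_1,\dots,g_K\in[0,2]^A$, let $p_1$ be uniform, and let $p_{k+1}(a)\propto p_k(a)e^{-\eta g_k(a)}$. Then for every $a$,*

$$\sum_{k=1}^K\big(\langle p_k,g_k\rangle-g_k(a)\big)\le\frac{\ln A}\eta+\frac{\eta K}2 .$$
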